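# Convergence Rate of the Incremental Subgradient Method with the Best Cyclic Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the incremental subgradient method for minimizing a sum of $m$ convex functions. After $K$ cycles in a fixed order its error is $O(m/\sqrt K)$, while independent random sampling gives $O(m^{1/2}/\sqrt K)$ for the same work. We determine how much of this gap can be closed by choosing the order well. With the best fixed order and the best predetermined stepsizes, the worst-case error is $m^{3/4}/\sqrt K$, up to a power of $\log m$. The lower estimate comes from a single problem on which all $m!$ orders are slow. The upper estimate is attained by shuffling the components once and using a stepsize that repeatedly rises and falls. It improves the best known estimate for a single shuffle, $\min\{m^{3/4}K^{-1/4},\,mK^{-1/2}\}$, and matches the known rate for reshuffling in every cycle. The stepsize must vary: we show that with a constant stepsize, no order improves on the earlier estimate.

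**Keywords:** nondifferentiable optimization, incremental subgradient methods, single shuffling, cyclical stepsizes, lower bounds.

## 1 Introduction

We study the problem

$$\text{minimize}\quad f(x)=\sum_{i=1}^m f_i(x)\qquad\text{subject to}\quad x\in X, \tag{1}$$

where each $f_i:\Re^n\to\Re$ is convex and $X$ is nonempty, closed, and convex. Given an *order*, that is, a permutation $\pi$ of $\{1,\dots,m\}$, the cyclic incremental subgradient method starts at $x_0\in X$ and sets

$$\psi_{0,k}=x_k,\qquad \psi_{j,k}=\mathcal P_X[\psi_{j-1,k}-\alpha_k g_{j,k}],\quad j=1,\dots,m,\qquad x_{k+1}=\psi_{m,k}. \tag{2}$$

Here $g_{j,k}\in\partial f_{\pi(j)}(\psi_{j-1,k})$, the stepsize $\alpha_k$ is positive, and $\mathcal P_X$ is the projection on $X$. The same order is used in every cycle. For background, see Kibardin [5], Nedić and Bertsekas [11], [12], and Bertsekas [2].

Let $C$ bound the component subgradients, and let $D$ bound the initial distance to the optimal set. The analysis of [11] gives an error $O(mCD/\sqrt K)$ after $K$ cycles, for every order. It gives $O(\sqrt m\,CD/\sqrt K)$ if each of the $mK$ steps instead uses an independently sampled component. The authors observe that the order can strongly influence the speed of the method, and that a favorable order may be hard to find. This raises two questions: how fast is the most favorable order, and how can it be found?

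We answer both in the dimension-free worst case. The table gives the error in units of $CD/\sqrt K$, omitting logarithmic factors.

| Order | Stepsizes | Error | Upper estimate | Lower estimate |
|---|---|---|---|---|
| worst fixed | best | $m$ | [11] | Proposition 2.1 |
| best or random fixed | best constant | $\min\{m,\ m^{3/4}K^{1/4}\}$ | [6], [7], [11] | Proposition 2.3 |
| best or random fixed | best | $m^{3/4}$ | Proposition 3.1 | Proposition 2.2 |

Thus, for small $\epsilon$, an error $\epsilon mCD$ costs about $\sqrt m/\epsilon^2$ steps with the best order. This is the geometric mean of the costs $m/\epsilon^2$ for the worst order and $1/\epsilon^2$ for independent sampling. No search for the order is needed, since a random one attains this rate.

The closest earlier results are those of Koren, Livni, Mansour, and Sherman [6], and Liu and Zhou [7]. Up to logarithms, they give the error $CDm^{3/4}K^{-1/2}$ when the components are reshuffled in every cycle, but only

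$$CD\min\{m^{3/4}K^{-1/4},\ mK^{-1/2}\} \tag{3}$$

when they are shuffled once. For $K\ge m$, Eq. (3) shows no benefit from the shuffle. The paper [6] also gives a lower estimate of order $m^{3/4}K^{-1/2}$, for a random order, a constant stepsize, and the average over the last cycle. Our results close the gap between these estimates: Eq. (3) is exact for a constant stepsize, and the smaller value is exact for a varying one. For smooth components, the benefit of selected orders has been studied by Lu, Guo, and De Sa [9], and Cha, Lee, and Yun [3].

We use several known devices. In the lower estimates, pushing one new coordinate per step comes from Bassily, Feldman, Guzmán, and Talwar [1]. Coordinates that single out a subset of the components appear in Shalev-Shwartz, Shamir, Srebro, and Sridharan [14] and in [6]. Recording the past in the iterate is used by Livni [8]. In the upper estimate, we use coupled runs (cf. Nagaraj, Jain, and Netrapalli [10]), noise operators (see O'Donnell [13]), and the suffix averaging argument of Shamir and Zhang [15]. Stepsizes that rise and fall were proposed for neural network training by Smith [16].

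Section 2 contains the lower estimates. In Section 3 we introduce the stepsize rule and prove the upper estimate.

## 2 Lower Estimates for the Convergence Rate with a Fixed Order

We denote by $f^*$ and $X^*$ the optimal value and the optimal set of problem (1), and we write $F=f/m$ and $F^*=f^*/m$. Throughout the paper we assume the following.

**Assumption 2.1:** (Bounded Subgradients). We have $\|g\|\le C$ for all $g\in\partial f_i(x)$, all $x\in X$, and all $i$.

**Assumption 2.2:** (Initial Distance). The set $X^*$ is nonempty and $dist(x_0,X^*)\le D$.

In this section $m$, $K$, $C$, $D$, and the stepsizes $\alpha_0,\dots,\alpha_{K-1}$ are given, and we then construct a problem. We say that a run *has error at least $E$* if $f(x)-f^*\ge E$ for every $x$ in the convex hull of $x_0,\dots,x_K$. This covers the last iterate, the best iterate, and all weighted averages of the $x_k$. The letter $c$ denotes a positive absolute constant.

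It suffices to construct problems for which $C$ and $D$ are absolute constants. Indeed, rescaling $x$ and $f$ only multiplies all stepsizes by a common factor.

### 2.1 A Prescribed Order

We first note that no stepsize sequence compensates for a bad order.

**Proposition 2.1:** Let $m$ be even. For any stepsizes and any order, there is a problem on which the method (2) has error at least $c\,mCD/\sqrt K$.

**Proof:** Let $\mu^2=1/(8K)$, $x_0=0$, and

$$X=\{(v,w,z)\mid 0\le v\le1,\ |w|\le\mu z\},\qquad f_i=\mu(1-v)+\mu z/2-s_iw,$$

where $s_i=1$ in the first half of the order and $s_i=-1$ in the second. Then $f^*=0$.

The projection adds to $(w,z)$ a nonnegative combination of $(1,\mu)$ and $(-1,\mu)$. Hence the increments in one step satisfy $\Delta z+\mu s_i\Delta w\ge\alpha_k\mu/2$. Since $|w|\le\mu z$, over half a cycle $z$ changes to a value $z^+$ with

$$(1+\mu^2)z^+\ge(1-\mu^2)z+\mu m\alpha_k/4.$$

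Let $T_k=m\sum_{j<k}\alpha_j$. Since $(1-2\mu^2)^{2K}\ge1/2$, we obtain $z_k\ge\mu T_k/4$. Also $v_k\le\mu T_k$. By considering the cases $\mu T_k\le1/2$ and $\mu T_k>1/2$, we get $F(x_k)\ge\mu/16$. The result follows because $F$ is affine. **Q.E.D.**

### 2.2 The Best Order with Arbitrary Stepsizes

We now need one problem that defeats all orders. A *history* is an initial segment $\omega=(i_1,\dots,i_t)$, $1\le t\le mK$, of the periodic repetition of some order. We write $i(\omega)=i_t$, and $\omega^-$ for $\omega$ without its last entry. Let $a_t$ be the stepsize of the $t$th step. The next lemma allows us to add to the gradient a vector that depends on the history.

**Lemma 2.1:** Let $f_1^0,\dots,f_m^0$ be polyhedral convex functions whose sum is minimized over $X$ at $x^*$. For each history $\omega$, let $b_\omega$ be a vector with $\|b_\omega\|\le2$. Define $x^\omega=x_0$ for histories of length one, and

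$$x^{(\omega,j)}=\mathcal P_X\big[x^\omega-a_t\big(\nabla f^0_{i(\omega)}(x^\omega)+b_\omega\big)\big]$$

for $\omega$ of length $t$, where the gradients are assumed to exist. Suppose that for every $\omega$,

$$\langle b_\omega,x-x^\omega\rangle\le0\quad\text{for }x=x^*\text{ and for all }x=x^\sigma\text{ with }i(\sigma)=i(\omega). \tag{4}$$

Then there are polyhedral convex functions $f_i(x,r)\ge f_i^0(x)$, with additional unconstrained variables $r$, such that:

(a) The optimal value is unchanged. The subgradient bound increases by at most 3, and the distance from $(x_0,0)$ to the optimal set is at most $\|x_0-x^*\|+1$.

(b) For every order, the method started at $(x_0,0)$ evaluates each component only where it is differentiable, and it takes the step with history $\omega$ at $x=x^\omega$.

**Proof:** Introduce a variable $r_\omega$ for each history, and define the constants $r_\emptyset=1$ and $a_0=1$. Let $\zeta_t=\zeta t/a_{t-1}$, with $\zeta>0$ so small that $\zeta_t\le\min\{1,a_{t-1}/a_t\}$ for all $t$. Set

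$$f_i(x,r)=f_i^0(x)+\max\Big\{0,\ \max_{\omega:\,i(\omega)=i}\big[\langle b_\omega,x-x^\omega\rangle+\zeta_{|\omega|}r_{\omega^-}-r_\omega\big]\Big\}.$$

The added term vanishes at $x=x^*$, $r_\omega=\zeta_1\cdots\zeta_{|\omega|}$. This $r$ has norm at most 1 for small $\zeta$, which gives (a).

We prove (b) by induction. Before step $t$, with history $\omega$, we have $x=x^\omega$ and $r_{\omega^-}=a_{t-1}$. The variable of a shorter prefix, of length $s$, lies in $[0,a_s]$, and all other variables $r_\sigma$ are zero. The piece indexed by $\omega$ has value $\zeta t$. By Eq. (4), every other piece in the same maximum has value at most $\zeta(t-1)$. Hence the gradient is unique. The step moves $x$ as prescribed, sets $r_\omega=a_t$, and, if $t>1$, decreases $r_{\omega^-}$ by $a_t\zeta_t\le a_{t-1}$. This completes the induction. **Q.E.D.**

For $\epsilon\in(0,1]$, let $k_0$ be the smallest $k\le K$ such that

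$$\epsilon m\sum_{j<k}\alpha_j>1/2. \tag{5}$$

In the following construction, the iterates before cycle $k_0$ have not traveled far enough. The later iterates carry a displacement that cannot be removed in $K$ cycles.

**Lemma 2.2:** Let $m\ge4$. Suppose that $k_0$ does not exist, or that

$$m\sum_{k<k_0}\alpha_k^2\ge16K\epsilon^2. \tag{6}$$

Then there is a polyhedral problem, with $C$ and $D$ absolute constants, on which the run for every order is unique and has error at least $m\epsilon/16$.

**Proof:** We start at the origin. Every component contains the term $\epsilon(1-v)$, where $v\in[0,1]$, so $v_k\le1/2$ for $k<k_0$. If $k_0$ does not exist, this term alone suffices.

Otherwise let $\ell=\lfloor(m-1)/2\rfloor\ge m/4$. Let $\bar z$ be the vector with one coordinate, equal to $\lambda\alpha_k$, for each of the last $\ell$ steps of each cycle $k<k_0$. By Eq. (6), we can choose $\lambda\in(0,1]$ so that $\|\bar z\|^2=4K\epsilon^2$. Put $h=\epsilon\bar z/\|\bar z\|^2$. Then

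$$\langle h,\bar z\rangle=\epsilon,\qquad\|h\|^2=1/(4K).$$

For each set $A$ of $\ell$ components, introduce a scalar variable $w_A\ge0$ and a vector variable $z_A\ge0$ of the dimension of $\bar z$. For a small $\eta>0$, define

$$f_i^0=\epsilon(1-v)+\max\Big\{0,\ \max_{A\ni i}\big[\langle h,z_A\rangle-w_A-\eta\big],\ \max_{A\not\ni i}\,[w_A-\eta]\Big\}.$$

The optimal value 0 is attained at $v=1$ with all other variables zero.

Given an order, let $A$ be the set of components in positions $2,\dots,\ell+1$. We take $b_\omega=0$ except in two cases.

- At each of the last $\ell$ steps of a cycle $k<k_0$, $b_\omega$ is $-\lambda$ times the unit vector of the corresponding coordinate of $z_A$.
- At the first step of a cycle $k\ge1$ with $\alpha_k\ge\epsilon$, $b_\omega$ is minus the unit vector of $w_A$.

In both cases the history determines $A$.

We describe the run with the convention that a piece containing $-\eta$ is active exactly when it is positive without that term. This run does not depend on $\eta$ and has finitely many steps. Hence for small $\eta$ the convention is correct and there are no ties. The variables of sets other than $A$ remain zero, and $0\le z_A\le\bar z$.

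We claim that each cycle ends with $w_A=0$. In cycle 0 no piece containing $-\eta$ is active. In a later cycle with $\alpha_k\ge\epsilon$, the first step gives $w_A=\alpha_k\ge\langle h,z_A\rangle$. The components in $A$ then change neither $w_A$ nor $z_A$, and the next step restores $w_A=0$.

If $\alpha_k<\epsilon$, the components in $A$ make some number $j\le\ell$ of active steps. Each raises $w_A$ by $\alpha_k$ and lowers $\langle h,z_A\rangle$ by at most $\alpha_k/(4K)$. Since an active step requires $w_A<\epsilon$, we have $j\alpha_k\le2\epsilon$. The next $j$ steps restore $w_A=0$. This proves the claim, and shows that $\langle h,z_A\rangle$ loses at most $\epsilon/(2K)$ per cycle.

Each nonzero $b_\omega$ acts on a nonnegative variable that is currently zero, so Eq. (4) holds. These vectors raise $\langle h,z_A\rangle$ by a total of $\epsilon$. Therefore $\langle h,z_A\rangle\ge\epsilon/2$ at $x_k$ for all $k\ge k_0$.

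By pairing the components in $A$ with $\ell$ components outside $A$, we obtain on $X$

$$\frac1m\sum_i f_i^0\ \ge\ \epsilon(1-v)+\frac14\big(\langle h,z_A\rangle-2\eta\big).$$

The right side is affine, and for $\eta\le\epsilon/8$ it is at least $\epsilon/16$ at every $x_k$. Lemma 2.1 completes the proof. **Q.E.D.**

**Proposition 2.2:** Let $m\ge4$. For any stepsizes, there is a polyhedral problem on which, for every order, the run of the method (2) is unique and has error at least

$$c\,CD\,m^{3/4}/\sqrt K.$$

**Proof:** Take $\epsilon=\frac13m^{-1/4}K^{-1/2}$. If $k_0$ exists, then Eq. (5) and the Cauchy–Schwarz inequality give

$$m\sum_{k<k_0}\alpha_k^2\ge\frac1{4\epsilon^2mK}\ge16K\epsilon^2.$$

Now apply Lemma 2.2. **Q.E.D.**

### 2.3 The Best Order with a Constant Stepsize

With a constant stepsize, the displacement can be made to rotate without any loss. This gives a larger error.

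**Proposition 2.3:** Let $m\ge4$ and $\alpha_k\equiv\alpha$. There is a polyhedral problem on which, for every order, the run of the method (2) is unique and has error at least

$$c\,CD\min\{m^{3/4}K^{-1/4},\ mK^{-1/2}\}.$$

**Proof:** Take $\epsilon=\frac13\min\{(mK)^{-1/4},K^{-1/2}\}$. If $k_0=1$, then $m\alpha^2\ge1/(4\epsilon^2m)\ge16K\epsilon^2$. By Lemma 2.2, we may therefore assume that $2\le k_0\le K$. Let $M=m(k_0-1)$. From Eq. (5),

$$M\alpha^2\ge\frac1{8\epsilon^2mK}\ge\epsilon^2,\qquad m\alpha\ge\frac1{2\epsilon K}\ge\frac92\epsilon. \tag{7}$$

Let $o_1,\dots,o_m$ be consecutive equally spaced points on the unit circle, with $o_{m+1}=o_1$. Define unit vectors in $\Re^3$ by

$$u_j=(o_j,1)/\sqrt2,\qquad n_j=(-o_j,1)/\sqrt2.$$

Then $\langle n_j,u_j\rangle=0$, $\langle u_j,u_{j+1}\rangle\in[0,1]$, and $\|u_j-u_{j+1}\|\le9/(2m)$. Let $z^t\in\Re^M$ have its first $\min\{t,M\}$ coordinates equal to $\epsilon/\sqrt M$ and the others zero.

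The variables are $v\in[0,1]$ and a $3\times M$ matrix $Y_\pi$ for each order $\pi$, all initially zero. With prime denoting transposition, set

$$f_i^0=\epsilon(1-v)+\max\Big\{0,\ \max_\pi\big[n_{\pi^{-1}(i)}'Y_\pi z^M/\epsilon-\eta\big]\Big\},\qquad\eta=\epsilon/4.$$

An optimal solution is $v=1$ with all matrices zero.

We take $b_\omega=0$ in cycle 0, after which the history determines $\pi$. Consider a later step in position $j$, when $t$ steps have been made since the end of cycle 0. We let $b_\omega$ act only on $Y_\pi$, with

$$\alpha b_\omega=(u_j-u_{j+1})(z^t)'-u_{j+1}(z^{t+1}-z^t)'.$$

By induction, this step is taken at $Y_\pi=u_j(z^t)'$, and the maximum in $f_i^0$ is attained only by 0. Eq. (7) gives $\|b_\omega\|\le2$.

At every point $x$ listed in Eq. (4), we have $Y_\pi=u_j(z^s)'$ for some $s\ge0$. Hence

$$\alpha\langle b_\omega,x-x^\omega\rangle=\big(1-\langle u_j,u_{j+1}\rangle\big)\langle z^t,z^s-z^t\rangle-\langle u_j,u_{j+1}\rangle\langle z^{t+1}-z^t,z^s-z^t\rangle\le0,$$

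and Lemma 2.1 applies. Finally, since $\sum_jo_j=0$,

$$\frac1m\sum_if_i^0\ge\epsilon(1-v)+\frac{(0,0,1)Y_\pi z^M}{\sqrt2\,\epsilon}-\eta.$$

The middle term is nonnegative at every $x_k$ and equals $\epsilon/2$ for $k\ge k_0$. Thus the affine right side is at least $\epsilon/4$ at every $x_k$. **Q.E.D.**

In particular, for $K\ge m$ the constant stepsize estimate of [11] cannot be improved by any choice of order, apart from a constant factor.

## 3 An Incremental Subgradient Method with a Single Shuffle

We now show that the rate in Proposition 2.2 is attained, up to logarithms, by the method (2) itself.

**Assumption 3.1:** The order is drawn once, uniformly among all permutations. The subgradients are selected by an arbitrary deterministic rule, which may depend on the whole order.

### 3.1 Sweeping Stepsize Rule

Let $m\ge2$, $J=\lceil\log_2m\rceil$, $L=\lceil J/2\rceil$, and $K\ge2(L+1)^2$. Put

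$$N=\left\lfloor\frac K{2(L+1)^2}\right\rfloor,\qquad K_1=N(L+1)^2,\qquad\beta=\frac D{Cm^{5/4}\sqrt N}.$$

A *sweep of height $q$* consists of $2q+1$ cycles with the stepsizes

$$\beta,\ 2\beta,\ 4\beta,\ \dots,\ 2^q\beta,\ \dots,\ 4\beta,\ 2\beta,\ \beta.$$

We perform $N$ sweeps of height 0, then $N$ sweeps of height 1, and so on up to height $L$. This takes $K_1$ cycles. The remaining cycles use the stepsize $\beta$, and the output is

$$\hat x=\frac1{K-K_1}\sum_{k=K_1}^{K-1}x_k.$$

**Proposition 3.1:** Let Assumptions 2.1, 2.2, and 3.1 hold. With the sweeping stepsize rule,

$$E\{f(\hat x)\}-f^*=O\!\left(\frac{CD\,m^{3/4}J^7}{\sqrt K}\right).$$

Here and below, the constants in $O(\cdot)$ are absolute. For $K<2(L+1)^2$, the known estimate (3) already has this form up to logarithms.

The difficulty is that after one cycle the iterate may depend arbitrarily on the order, so the errors in the subgradients are not conditionally centered. We compare the run with a second run whose order is slightly perturbed. Convexity will limit how much the motion within a cycle can differ from the motion within the next one. Since the first cycle of a sweep hardly moves, this controls the motion in the whole sweep.

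We normalize so that $C=D=1$, and write

$$\epsilon=m\beta=m^{-1/4}N^{-1/2},\qquad V=N\epsilon^2=m^{-1/2}.$$

Since $\sqrt m\le2^L\le2\sqrt m$, we have

$$\alpha_k\sqrt m\le2\epsilon,\qquad m\sum_{k<K}\alpha_k^2=O(V),\qquad\frac1\epsilon\le m\sum_{k<K_1}\alpha_k\le\frac{12}\epsilon. \tag{8}$$

### 3.2 A Pair of Runs

Let $\tau_1,\dots,\tau_m$ be independent and uniform on $[0,1)$, and order the components by increasing $\tau_i$. The *step* $e=(i,k)$ processes $f_i$ at time $s_e=k+\tau_i$, with stepsize $a_e=\alpha_k$. Let $x(s)$ be the point obtained after all steps at times less than $s$, and let $x_e=x(s_e)$. In any expression involving $e$, the index $i$ is the component of $e$.

Write the result of step $e$ as $x_e-a_eG_e$. The nonexpansion of the projection gives $\|G_e\|\le1$ and, for all $w\in X$,

$$\|x_e-a_eG_e-w\|^2\le\|x_e-w\|^2-2a_e\big(f_i(x_e)-f_i(w)\big)+a_e^2. \tag{9}$$

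Expanding the left side yields

$$\langle G_e,w-x_e\rangle\le f_i(w)-f_i(x_e)+a_e/2. \tag{10}$$

Fix $p\in(0,1/4]$. Let $\theta$ be a random variable that is

- zero with probability $1-p$,
- uniform on $[-1,1]$ with probability $p/2$,
- uniform on $[-2^{-j},2^{-j}]$ with probability $p/(2J)$, for each $j=1,\dots,J$.

Take independent copies $\theta_i$, independent of $\tau$, and put $\tilde\tau_i=\tau_i+\theta_i$ modulo 1. The pair $(\tau,\tilde\tau)$ is exchangeable, and $\tilde\tau$ is also independent of $(\theta_1,\dots,\theta_m)$. For $w=w(\tau)$, we write $\tilde w=w(\tilde\tau)$. Note that the run $\tilde x$ processes $f_i$ at times congruent to $s_e+\theta_i$ modulo 1.

For a bounded random vector $w(\tau)$, define

$$|w|^2=E\langle w,\tilde w\rangle,\qquad W(w)=\tfrac12E\|w-\tilde w\|^2,$$

$$U_i[w](z)=E\{w(\tilde\tau_1,\dots,\tilde\tau_{i-1},z,\tilde\tau_{i+1},\dots,\tilde\tau_m)\mid\tau\},\qquad\Delta_i[w](z)=U_i[w](z)-\int_0^1U_i[w].$$

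The argument $z$ is read modulo 1. For fixed $z$, the last two vectors do not depend on $\tau_i$.

**Lemma 3.1:** The function $|\cdot|$ is a Hilbert norm with $\|Ew\|\le|w|$, and

$$\sum_i\int_0^1E\|\Delta_i[w](z)\|^2dz\le\frac8p\min\{|w|^2,\ W(w)\}.$$

**Proof:** For each nonzero integer $l$, we have $\chi(l):=E\cos(2\pi l\theta)\in[1/2,\,1-p/2]$. Expand $w$ in a Fourier series in $\tau$, with coefficients $\hat w_\kappa$, $\kappa\in\mathbb Z^m$, and put $\rho_\kappa=\prod_i\chi(\kappa_i)$. Then

$$|w|^2=\sum_\kappa\rho_\kappa\|\hat w_\kappa\|^2,\qquad W(w)=\sum_\kappa(1-\rho_\kappa)\|\hat w_\kappa\|^2.$$

This gives the first two assertions. If $\kappa$ has $d$ nonzero entries, its weight on the left side of the desired inequality is at most $4d\rho_\kappa^2$. Since $\rho_\kappa\le\exp(-pd/2)$, we have $d\le(2/p)(1-\rho_\kappa)/\rho_\kappa$. So the weight is at most $(8/p)\rho_\kappa(1-\rho_\kappa)$. **Q.E.D.**

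We need two more relations. By expanding $\frac12\|x(s)-\tilde x(s)\|^2$ at its jumps and using exchangeability, we obtain for $s<t$

$$W(x(t))-W(x(s))=2E\sum_{s\le s_e<t}a_e\langle G_e,\tilde x(s_e)-x_e\rangle+O\Big(E\sum_{s\le s_e<t}a_e^2\Big). \tag{11}$$

Given $\tau_i$ and $\theta_i=0$, the points $x_e$ and $\tilde x(s_e)$ have the same distribution. Hence, by Eq. (10),

$$E\{\langle G_e,\tilde x(s_e)-x_e\rangle\mid\tau_i,\ \theta_i=0\}\le a_e/2. \tag{12}$$

### 3.3 Estimate for One Sweep

We accompany the run by a deterministic proximal sequence, which starts at $x_0$ and makes one step per sweep. If $y^-$ is its value before a sweep, its next value is

$$y=\arg\min_{w\in X}\Big\{F(w)+\frac{\|w-y^-\|^2}{2\lambda}\Big\},\qquad\lambda=m\sum_{k\text{ in the sweep}}\alpha_k.$$

Put $\delta=y^--y$, so that $\|\delta\|\le\lambda$. By the optimality condition, there are deterministic vectors $\xi_i$, each a subgradient of $f_i$ at $y$ plus a common normal to $X$ at $y$, such that $\|\xi_i\|\le3$ and

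$$\frac1m\sum_i\xi_i=\frac\delta\lambda,\qquad h_i(w):=f_i(w)-f_i(y)-\langle\xi_i,w-y\rangle\ge0,\quad\forall\,w\in X.$$

In this subsection we fix a sweep, and all sums over $e$ refer to its steps. We shift time so that it occupies $[0,M]$, where $M\le3J$. We denote its largest stepsize by $\alpha$, so that $\sum_k\alpha_k\le3\alpha$. We also freeze the path outside the sweep: $x(s)=x(0)$ for $s<0$, and $x(s)=x(M)$ for $s>M$. Define

$$u(s)=x(s)-x(0),\qquad Q_j=2^j\int_\Re|u(s+2^{-j})-u(s)|^2ds,\qquad Q=\sum_{j=0}^JQ_j.$$

The next lemma bounds the dependence of $u(s)$ on the position of one component, even when that position moves with $s$.

**Lemma 3.2:** For all real $r$ and $t$,

$$\Big(\sum_i\int_r^{r+1}E\|\Delta_i[u(s)](s+t)\|^2ds\Big)^{1/2}=O\big(\sqrt{JQ/p}+\alpha\sqrt m\big).$$

**Proof:** For every real $r$, we have $\int_r^{r+1}u=\int_{-\infty}^r(u(s+1)-u(s))ds$, and the last integrand vanishes outside $[-1,M]$. Therefore

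$$\Big|\int_r^{r+1}u(s)ds\Big|^2\le(M+1)Q_0. \tag{13}$$

It suffices to prove the lemma for integer $r$. Let $u_j(s)$ be the average of $u$ over the dyadic interval of length $2^{-j}$ containing $s$, and write

$$u=u_0+\sum_{j=1}^J(u_j-u_{j-1})+(u-u_J).$$

By Lemma 3.1 and Eq. (13), the first term contributes $O(\sqrt{JQ_0/p})$.

On each dyadic interval $I$ of length $2^{-j}$, the difference $u_j-u_{j-1}$ is a single random vector $w_I$. It is half the difference of the averages of $u$ over $I$ and over its dyadic sibling, so $\sum_I|w_I|^2\le Q_j/2$. Applying Lemma 3.1 to each $w_I$, we see that level $j$ contributes $O(\sqrt{Q_j/p})$.

Finally, $\|u(s)-u_J(s)\|$ is at most $\alpha$ times the number of steps in a dyadic interval of length $2^{-J}\le1/m$. Even with one coordinate of $\tau$ fixed, this number has second moment at most 5. So the last term contributes $O(\alpha\sqrt m)$. The triangle and Cauchy–Schwarz inequalities complete the proof. **Q.E.D.**

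Define

$$\Psi(t,\theta)=-\sum_ea_eE\{\langle G_e,\tilde u(s_e+t)\rangle\mid\theta_i=\theta\},\qquad\Psi(t)=E_\theta\Psi(t,\theta),$$

$$H=\big(\alpha\sqrt{m/p}+\|\delta\|\big)\sqrt{JQ}+\alpha^2m.$$

**Lemma 3.3:** For all $t$ and $\theta$, the following hold.

(a) $\Psi(t,\theta)=\Psi(t)+O(H)$.

(b) $\sum_ea_eE\{\langle\xi_i,\tilde u(s_e+t)\rangle\mid\theta_i=\theta\}=O(H)$. In particular, $\sum_ea_eE\langle\xi_i,u(s_e)\rangle=O(H)$.

(c) $\Psi(t)+\Psi(-t)=2\Psi(0)+O(\alpha^2m)$.

(d) If $b>0$ and $d(s)=u(s+b)-u(s)$, then

$$\int_\Re|d(s)-d(s-1)|^2ds=\int_{-b}^b\mathrm{sign}(t)\big(2\Psi(t)-\Psi(t+1)-\Psi(t-1)\big)dt.$$

**Proof:** Given $\tau$ and $\theta_i=\theta$, the mean of $\tilde u(s_e+t)$ is

$$\int_0^1U_i[u(s)](z)dz+\Delta_i[u(s)](s+\theta-t),\qquad\text{evaluated at }s=s_e+t.$$

By Lemma 3.2 and the Cauchy–Schwarz inequality over $i$, the second term contributes $O(H)$ in both (a) and (b). The first term does not depend on $\theta$, which proves (a). In (b) it contributes

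$$\sum_km\alpha_k\Big\langle\frac\delta\lambda,\ \int_{k+t}^{k+t+1}Eu(s)\,ds\Big\rangle,$$

which is $O(\|\delta\|\sqrt{JQ})$ by Eq. (13). The particular case is $t=\theta=0$.

Next, let $\nu$ be the expectation of the signed measure that places the mass $a_ea_{e'}\langle G_e,\tilde G_{e'}\rangle$ at $\tilde s_{e'}-s_e$, for every pair of steps $e,e'$. Then $\Psi(t)=\nu((-\infty,t))$, and $\nu$ is symmetric by exchangeability. Only pairs with the same component can produce an atom, so every atom has mass $O(\alpha^2m)$. This proves (c).

Since $d(s)=-\sum_{s\le s_e<s+b}a_eG_e$, we have for any $l$

$$\int_\Re E\langle d(s),\tilde d(s+l)\rangle ds=\int\max\{0,\,b-|t-l|\}\,\nu(dt)=\int_{-b}^b\mathrm{sign}(t)\Psi(t+l)dt.$$

Combining the cases $l=0,1,-1$ gives (d). **Q.E.D.**

We can now prove the central estimate.

**Proposition 3.2:** There are absolute constants $c_1,c_2>0$ such that the quantities

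$$P^-=W(x(0))+c_1pE\|x(0)-y^-\|^2,\qquad P^+=W(x(M))+c_1pE\|x(M)-y\|^2$$

satisfy

$$P^++c_2\,pQ/J^3\le P^-+O\big(J^4(\alpha^2m+p\|\delta\|^2)+\epsilon^2\big).$$

**Proof:** Put $\sigma_e=\langle G_e-\xi_i,x_e-y\rangle+a_e/2$ and $S=\sum_ea_eE\sigma_e$. From Eq. (10),

$$0\le h_i(x_e)\le\sigma_e,\qquad\langle G_e-\xi_i,w-y\rangle\le\sigma_e+h_i(w),\quad\forall\,w\in X. \tag{14}$$

*Step 1 (Distance to the proximal sequence).* Expand $\|x(M)-y\|^2$ step by step. By using $\sum_ea_e\xi_i=\delta$ and Lemma 3.3(b), we obtain

$$\begin{aligned}E\|x(M)-y\|^2+2S&\le E\big\{\|x(0)-y\|^2-2\langle\delta,x(0)-y\rangle\big\}+O(H)\\&\le E\|x(0)-y^-\|^2+O(H).\end{aligned} \tag{15}$$

*Step 2 (Comparison of the two runs).* Let $I_i$ be the indicator of $\theta_i\ne0$. For $l\in\{-1,0,1\}$, define

$$t_{e,l}=s_e+\theta_i+l,\qquad Z_{e,l}=\langle G_e-\xi_i,\tilde x(t_{e,l})-y\rangle,\qquad A=\sum_{e,l}a_eE\{I_i|Z_{e,l}|\}.$$

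We estimate $A$ through the positive parts of the $Z_{e,l}$ and their signed sum.

For $e=(i,k)$, we have $t_{e,l}=k'+\tilde\tau_i$ for an integer $k'$ with $|k'-k|\le2$. If cycle $k'$ is in the sweep, then $h_i(\tilde x(t_{e,l}))\le\tilde\sigma_{(i,k')}$ and $\alpha_k\le4\alpha_{k'}$. Otherwise $\alpha_k\le2\beta$, and $\tilde x(t_{e,l})$ is within $m\beta=\epsilon$ of the point where the second run processes $f_i$ in the first or last cycle. The corresponding values of $h_i$ then differ by at most $4\epsilon$. Since $I_i$ is independent of $\tau$, and also of $\tilde\tau$, Eq. (14) gives

$$\sum_{e,l}a_eE\{I_i\max\{0,Z_{e,l}\}\}=O\big(p(S+\epsilon^2)\big). \tag{16}$$

For the signed sum, write

$$Z_{e,l}=\Big(\sigma_e-\frac{a_e}2\Big)+\langle G_e,\tilde x(s_e)-x_e\rangle+\langle G_e,\tilde u(t_{e,l})-\tilde u(s_e)\rangle-\langle\xi_i,\tilde x(t_{e,l})-x_e\rangle.$$

Multiply by $a_eI_i$, take expectations, and sum over $e$ and $l$. The four terms behave as follows.

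- The first contributes at least $-O(\alpha^2m)$.
- By Eqs. (11) and (12), the second contributes at least $\frac32\big(W(x(M))-W(x(0))\big)-O(\alpha^2m)$.
- By Lemma 3.3(a), the third contributes $\sum_lE\{\mathbf 1_{\theta\ne0}(\Psi(0)-\Psi(\theta+l))\}+O(pH)$. This is $O(pH)$, by Lemma 3.3(c) and the symmetry of $\theta$.
- The fourth contributes $O(pH)$, by Lemma 3.3(b) and the relation $E\{\tilde x(0)-x(0)\mid\theta_i\}=0$.

Together with Eq. (16) and the identity $|Z|=2\max\{0,Z\}-Z$, this yields

$$A+\tfrac32\big(W(x(M))-W(x(0))\big)\le O\big(pS+\epsilon^2+\alpha^2m+pH\big). \tag{17}$$

*Step 3 (Motion within the sweep).* Let $d_j(s)=u(s+2^{-j})-u(s)$ and

$$R_j=2^j\int_\Re|d_j(s)-d_j(s-1)|^2ds.$$

The function $d_j$ vanishes outside $[-1,M]$, so telescoping over unit shifts gives $Q_j\le(M+2)^2R_j$. By Lemma 3.3(d) and the distribution of $\theta$,

$$\frac p{4J}\sum_{j=0}^JR_j\le E\big\{\mathrm{sign}(\theta)\big(2\Psi(\theta)-\Psi(\theta+1)-\Psi(\theta-1)\big)\big\},$$

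where $\mathrm{sign}(0)=0$. By Lemma 3.3(a) and (b), the right side equals

$$\sum_ea_eE\{\mathrm{sign}(\theta_i)(Z_{e,1}+Z_{e,-1}-2Z_{e,0})\}+O(pH),$$

which is at most $2A+O(pH)$. Hence

$$pQ/J^3=O(A+pH). \tag{18}$$

*Step 4 (Conclusion).* Multiply Eq. (17) by $2/3$, and add $c_1p$ times Eq. (15), with $c_1$ large enough to eliminate $S$. By Eq. (18), for some $c_2>0$,

$$P^+-P^-+2c_2\,pQ/J^3\le O(\epsilon^2+\alpha^2m+pH).$$

On the other hand,

$$pH\le J^2\big(\alpha\sqrt m+\sqrt p\,\|\delta\|\big)\sqrt{pQ/J^3}+\alpha^2m.$$

The result follows from the arithmetic-geometric mean inequality. **Q.E.D.**

### 3.4 Proof of Proposition 3.1

We return to the original time scale and the unfrozen path, and choose

$$p=\tfrac14\min\{1,\ N/\sqrt m\}.$$

*Step 1 (Summation over the sweeps).* The proximal sequence satisfies

$$F(y)+\|\delta\|^2/\lambda\le F(y^-),\qquad2\lambda\big(F(y)-F^*\big)\le\|y^--x^*\|^2-\|y-x^*\|^2$$

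for $x^*\in X^*$. Hence $F(y)-F^*\le1/(2\sum\lambda)$, where the sum is over the sweeps performed so far (cf. Güler [4]). By Eq. (8), its final value $\bar y$ satisfies $F(\bar y)\le F^*+\epsilon/2$.

A sweep of height $q$ has $\lambda=\lambda_q=(3\cdot2^q-2)\epsilon$. The sum of $\|\delta\|^2$ over the sweeps of height 0 is at most $N\epsilon^2=V$. Over those of height $q\ge1$, it is at most $\lambda_q/(2N\lambda_{q-1})\le2/N$. Thus $p\sum\|\delta\|^2=O(JV)$. By adding the estimates of Proposition 3.2 and using Eq. (8), we obtain for every sweep

$$P^+=O(J^5V),\qquad pQ=O(J^8V). \tag{19}$$

*Step 2 (Suffix averages).* Let $a(s)=\alpha_k$ for $s\in[k,k+1)$, and define

$$\phi(s)=\frac1m\sum_iE\{f_i(x(s))\mid\tau_i=s\text{ mod }1\},$$

$$\Lambda(s)=m\int_s^Ka(t)dt,\qquad\Phi(s)=\frac m{\Lambda(s)}\int_s^Ka(t)\phi(t)dt.$$

We have $\Lambda(K_1)\ge N\epsilon=V/\epsilon$. Within each of the last $K-K_1$ cycles, the iterate moves by at most $\epsilon$. By convexity, therefore, $E\{F(\hat x)\}\le\Phi(K_1)+\epsilon$. Since $\epsilon=O(Jm^{-1/4}K^{-1/2})$, it suffices to prove that

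$$\Phi(K_1)\le F^*+O(J^6\epsilon). \tag{20}$$

For any bounded $w=w(\tau)\in X$, summation of Eq. (9) from time $s$ onward gives

$$\Lambda(s)\Phi(s)\le E\sum_{s_e\ge s}a_ef_i(w)+\tfrac12E\|x(s)-w\|^2+O(V). \tag{21}$$

If $N\ge\sqrt m$, then $p=1/4$, and Eq. (19) gives $E\|x(K_1)-\bar y\|^2=O(J^5V)$. In this case Eq. (20) follows from Eq. (21) with $s=K_1$ and $w=\bar y$.

*Step 3 (Stability when $N<\sqrt m$).* From now on $p\sqrt m=N/4$. Define

$$\gamma(s,t)=\frac1m\sum_iE\|\Delta_i[x(s)](s+t)\|,\qquad\Gamma=J^{9/2}\epsilon/\sqrt N.$$

Split $x(s)$ into the starting point of its sweep and $u(s)$. We apply the estimate in terms of $W$ from Lemma 3.1 to the former, and Lemma 3.2 to the latter. By Eq. (19), for all $k<K_1$ and all $t$,

$$\int_k^{k+1}\gamma(s,t)ds=O\Big(\frac{J^{9/2}\sqrt V}{p\sqrt m}+\frac\epsilon{\sqrt m}\Big)=O(\Gamma). \tag{22}$$

We also need $W$ inside a sweep. When the condition $\theta_i=0$ in Eq. (12) is replaced by $\theta_i=\theta$, the left side changes by at most the conditional mean of

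$$\|\Delta_i[x(s)](s+\theta)\|+\|\Delta_i[x(s)](s)\|,\qquad\text{evaluated at }s=s_e.$$

The event $\theta_i\ne0$ has probability $p$. Thus Eqs. (11) and (22) show that, within a sweep with largest stepsize $\alpha$, the quantity $W(x(s))$ exceeds its initial value by at most $O(\alpha^2m+p\alpha m\Gamma)=O(J^5V)$. By Eq. (19),

$$W(x(s))=O(J^5V),\qquad\forall\,s\le K_1. \tag{23}$$

*Step 4 (Conclusion when $N<\sqrt m$).* Fix $s\in[k,k+1)$ with $k<K_1$, and use $w=E\{\tilde x(s)\mid\tau\}$ in Eq. (21). Then $w\in X$, and $E\|x(s)-w\|^2\le2W(x(s))$. For each $i$, we have $w=E_\theta U_i[x(s)](\tau_i+\theta)$. By the Lipschitz property,

$$f_i(w)\le f_i\big(U_i[x(s)](s)\big)+\|\Delta_i[x(s)](s)\|+E_\theta\|\Delta_i[x(s)](\tau_i+\theta)\|.$$

The first two terms on the right do not depend on $\tau_i$. By Jensen's inequality, their means, averaged over $i$, add to at most $\phi(s)+\gamma(s,0)$. For the last term, which is nonnegative, we extend the sum in Eq. (21) to all steps from time $k$ onward. Consecutive stepsizes differ by a factor of at most 2, so $\Lambda(k)\le3\Lambda(s)$. Using Eq. (23), we obtain

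$$\Phi(s)-\phi(s)\le\gamma(s,0)+3\int_0^1\gamma(s,t)dt+\frac{O(J^5V)}{\Lambda(s)}.$$

Almost everywhere, $d\Phi/ds=\big(ma(s)/\Lambda(s)\big)\big(\Phi(s)-\phi(s)\big)$. Moreover, by Eq. (8),

$$\sum_{k<K_1}\frac{m\alpha_k}{\Lambda(k)}\le\ln\frac{\Lambda(0)}{\Lambda(K_1)}\le\ln(1+12\sqrt m)=O(J).$$

Integrating over $[0,K_1]$ cycle by cycle and using Eq. (22), we find

$$\Phi(K_1)\le\Phi(0)+O\big(J\Gamma+J^5V/\Lambda(K_1)\big)\le\Phi(0)+O(J^6\epsilon).$$

Finally, take $s=0$ in Eq. (21), with $w$ the optimal solution nearest to $x_0$. By Eq. (8), this gives $\Phi(0)\le F^*+O(\epsilon)$, and Eq. (20) follows. **Q.E.D.**

By Markov's inequality, for every problem at least half of the $m!$ orders satisfy the estimate of Proposition 3.1 with twice the constant. By Proposition 2.2, no choice of order and predetermined stepsizes can guarantee more, apart from the factor $J^7$.

We have not tried to optimize this factor. The problems of Propositions 2.2 and 2.3 have dimension at least exponential in $m$, and they depend on the stepsize sequence. They therefore leave open the exact rate in a given dimension, and the rate under stepsize rules that use function values, such as the dynamic rules of [11].
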